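\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bT}{{\boldsymbol\Theta}}

\title[Short proofs for the graph Barron space]{Short Proofs of the Structure and Approximation Theorems for the Graph Barron Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chung and Sun attached a Barron space to shallow graph convolutional neural networks. They proved that it is a reproducing kernel Banach space whose norm does not depend on the moment used to define it, and that its members can be approximated by such networks without the curse of dimensionality. We give short proofs of these theorems at full strength, starting from the definition. The structure theorem is read off from one inequality for series. The approximation theorems are obtained by adding one neuron at a time. These proofs need no optimal representing measure, no weak compactness, no quotient space and no random sampling.
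\end{abstract}

\maketitle

\section{Introduction}

Data collected on a network can be viewed as a signal on the vertices of a graph, and the spectrum of the graph provides a Fourier transform and a convolution for such signals \cite{Shuman2013}. Graph convolutional neural networks (GCNNs) alternate this convolution with a pointwise nonlinearity \cite{Bruna2014, Defferrard2016}. On a graph of order $N$, a shallow GCNN with $M$ neurons has output
\begin{equation}\label{fM.def}
f_M(\bx,\bT)=\frac1M\sum_{m=1}^M \ba_m^T\sigma(\bb_m*\bx+\bc_m),\quad \bx\in\Omega.
\end{equation}
Here $\Omega\subset\R^N$ is a nonempty compact set of signals, $\sigma(t)=\max(0,t)$ acts on each component, and $\bT=(\bt_1,\ldots,\bt_M)$ lists the parameters $\bt_m=(\ba_m,\bb_m,\bc_m)$.

Building on the theory for ordinary two-layer networks \cite{Bach2017, Barron1993, EMaWu2022}, Chung and Sun \cite{ChungSun} replaced the average in \eqref{fM.def} by an integral against a probability measure. The $r$-th moments of that measure lead to spaces $\B_r$, $1\le r\le\infty$. Their main result has two parts. The \emph{structure theorem} \cite[Theorem 3.1]{ChungSun} says that all the $\B_r$ are one reproducing kernel Banach space $\B$ with one norm. The \emph{approximation theorems} \cite[Theorems 4.1 and 4.3]{ChungSun} bound the integrated square error and the uniform error with which shallow GCNNs approximate a function in $\B$. All references to statements and proofs in \cite{ChungSun} are to the arXiv version of November 2023.

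In \cite{ChungSun}, both parts rest on a representing measure that attains the Barron norm. It is constructed by reweighting a minimizing sequence of measures onto a product of spheres and applying Prokhorov's theorem. We prove both parts without it, as follows.

\begin{itemize}
\item[(i)] For ordinary networks, E, Ma and Wu proved the equality of the norms by reweighting \cite[Proposition 1]{EMaWu2022}. Completeness has been a separate argument. Siegel and Xu identify the unit ball with a closed convex hull, again through Prokhorov's theorem \cite[Section 2]{SiegelXu2023}. The shortest route we know is that of E and Wojtowytsch \cite[Theorem 2.3]{EW2022}; see also \cite{Bartolucci2023, LuZhang2026, Spek2022}. After reweighting, it converts signed measures back into probability measures, identifies $\B$ isometrically with the space of signed measures modulo a closed subspace, and invokes the completeness of that space and of its quotients.

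We keep only the reweighting step, and apply it to a sum of probability measures, which may have infinite mass. This gives
\begin{equation}\label{key.eq}
\Big\|\sum_n f_n\Big\|_{\B_\infty}\le\sum_n\|f_n\|_{\B_1}.
\end{equation}
With one term, \eqref{key.eq} yields the equality of the norms. With two terms it is the triangle inequality, and for the tail of a series it yields completeness. See Theorem \ref{structure.thm} and Lemma \ref{series.lem}.

\item[(ii)] The approximation theorems in \cite{ChungSun, EMaWu2022} are proved by Maurey's method \cite{Pisier1981}: one prepares a suitable representing measure, samples from it, and estimates a probability of failure. We use only that, against any one linear test, some single neuron does as well as $f$. This follows directly from the definition of $\B_1$, and it produces both theorems with path norm at most $\|f\|_\B$ and no loss in the constants. See Theorems \ref{square.thm} and \ref{uniform.thm} and Lemma \ref{neuron.lem}.

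The ways of exploiting such a test are classical. Our recursion for the square error is an equal-weight form of the greedy argument of Jones and Barron \cite{Jones1992, Barron1993}; compare \cite{BCDD2008, Donahue1997}. For the uniform error we use Spencer's hyperbolic cosine potential \cite{Spencer1977}. The idea that such a potential can be kept small without knowing an optimal distribution is due to Young \cite{Young1995}.
\end{itemize}

Section \ref{preliminaries.section} fixes the setting. Sections \ref{barron.section} and \ref{approximation.section} state the theorems, together with the inverse approximation theorem, which we include as a complement. The proofs are in Section \ref{proofs.section}, and Section \ref{conclusion.section} discusses their scope.

\section{Preliminaries}\label{preliminaries.section}

We recall the setting of \cite{ChungSun} in Section \ref{convolution.subsection}. In Section \ref{neuron.subsection} we record the three elementary properties of neurons that the proofs use.

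\subsection{Graph convolution and convolution norm}\label{convolution.subsection}

Consider a weighted undirected graph of order $N$, and let $\bU$ be an orthogonal matrix that diagonalizes a family of commuting symmetric shifts on it. The convolution of two signals is
$$\bb*\bx=\bU\big((\bU^T\bb)\odot(\bU^T\bx)\big),$$
where $\odot$ is the componentwise product. It is bilinear in $(\bb,\bx)$.

Fix a norm $\|\cdot\|$ on $\R^N$ with dual norm $\|\cdot\|_*$, a linear subspace $\W\subset\R^N$, and a norm $\|\cdot\|_{\rm co}$ on $\W$, such that
\begin{equation}\label{standing.eq}
\|\sigma(\by)\|\le\|\by\|\quad\text{and}\quad\|\bb*\bx\|\le\|\bb\|_{\rm co}
\end{equation}
for all $\by\in\R^N$, $\bb\in\W$ and $\bx\in\Omega$. For uniform approximation we also use constants $\|\sigma\|_{\rm Lip}$ and $D_1$ such that
\begin{equation}\label{lipschitz.eq}
\|\sigma(\by)-\sigma(\by')\|\le\|\sigma\|_{\rm Lip}\|\by-\by'\|,\qquad
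\|\bb*(\bx-\bx')\|\le D_1\|\bb\|_{\rm co}\|\bx-\bx'\|
\end{equation}
for all $\by,\by'\in\R^N$, $\bb\in\W$ and $\bx,\bx'\in\Omega$.

\subsection{Neurons and path norms}\label{neuron.subsection}

Let $\cZ=\R^N\times\W\times\R^N$. The \emph{neuron} and the \emph{weight} of $\bt=(\ba,\bb,\bc)\in\cZ$ are
$$\phi_\bt(\bx)=\ba^T\sigma(\bb*\bx+\bc)\quad\text{and}\quad w(\bt)=\|\ba\|_*(\|\bb\|_{\rm co}+\|\bc\|).$$
The function $(\bt,\bx)\mapsto\phi_\bt(\bx)$ is continuous, and \eqref{standing.eq} gives
\begin{equation}\label{bound.eq}
|\phi_\bt(\bx)|\le\|\ba\|_*\|\bb*\bx+\bc\|\le w(\bt),\quad\bx\in\Omega.
\end{equation}
For $t\in\R$, write $t\cdot\bt=(t\ba,\bb,\bc)$. Then
\begin{equation}\label{scale.eq}
\phi_{t\cdot\bt}=t\phi_\bt\quad\text{and}\quad w(t\cdot\bt)=|t|\,w(\bt).
\end{equation}
Let $\K$ be the compact set of all $\bt\in\cZ$ with $\|\ba\|_*=1$ and $\|\bb\|_{\rm co}+\|\bc\|=1$, so that $w=1$ on $\K$. If $w(\bt)>0$, put $\hat\bt=(\ba/\|\ba\|_*,\bb/s,\bc/s)$, where $s=\|\bb\|_{\rm co}+\|\bc\|$. If $w(\bt)=0$, let $\hat\bt$ be a fixed point of $\K$. Then $\bt\mapsto\hat\bt$ is a Borel map from $\cZ$ to $\K$. Since $\sigma$ is positively homogeneous,
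\begin{equation}\label{polar.eq}
\phi_\bt=w(\bt)\,\phi_{\hat\bt},\quad\bt\in\cZ.
\end{equation}

The \emph{path norms} of $\bT=(\bt_1,\ldots,\bt_M)\in\cZ^M$ are
$$\|\bT\|_{P,p}=\Big(\frac1M\sum_{m=1}^Mw(\bt_m)^p\Big)^{1/p},\ \ 1\le p<\infty,\qquad\|\bT\|_{P,\infty}=\max_{1\le m\le M}w(\bt_m).$$

\section{Barron space on graphs}\label{barron.section}

For $f:\Omega\to\R$, let $\cP_f$ be the set of Borel probability measures $\rho$ on $\cZ$ with $\int w\,d\rho<\infty$ and
\begin{equation}\label{representation.eq}
f(\bx)=\int_{\cZ}\phi_\bt(\bx)\,\rho(d\bt),\quad\bx\in\Omega.
\end{equation}
Define
\begin{equation}\label{norm.def}
\|f\|_{\B_r}=\inf_{\rho\in\cP_f}\|w\|_{L^r(\rho)},\quad1\le r\le\infty.
\end{equation}
For $r<\infty$, the space $\B_r$ consists of the functions for which this quantity is finite. The space $\B_\infty$ consists of those for which some $\rho\in\cP_f$ has bounded support.

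These definitions agree with those in \cite{ChungSun}. Indeed, measures with $\int w\,d\rho=\infty$ would not affect the infima, and $\|w\|_{L^\infty(\rho)}$ is the supremum of the continuous function $w$ on the support of $\rho$. By \eqref{bound.eq} and dominated convergence, every function in $\B_1$ is continuous.

A \emph{reproducing kernel Banach space} on $\Omega$ is a Banach space of functions on $\Omega$ in which all point evaluations are bounded. The following is the structure theorem \cite[Theorem 3.1]{ChungSun}. We prove it in Section \ref{structure.pf}.

\begin{theorem}\label{structure.thm}
The spaces $\B_r$, $1\le r\le\infty$, coincide and form a reproducing kernel Banach space. Every function $f$ in this space satisfies
$$|f(\bx)|\le\|f\|_{\B_1}=\|f\|_{\B_r}=\|f\|_{\B_\infty},\quad\bx\in\Omega,\ 1\le r\le\infty.$$
\end{theorem}

We write $\B$ for this \emph{graph Barron space} and $\|\cdot\|_\B$ for its norm.

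\section{Approximation theorems on graph Barron spaces}\label{approximation.section}

The output \eqref{fM.def} is represented by the measure $M^{-1}\sum_{m}\delta_{\bt_m}$. Hence it lies in $\B$, and
\begin{equation}\label{network.eq}
\|f_M(\cdot,\bT)\|_\B\le\|\bT\|_{P,1}\le\|\bT\|_{P,p},\quad1\le p\le\infty.
\end{equation}
Section \ref{direct.subsection} concerns approximation by these outputs, and Section \ref{inverse.subsection} concerns their limits.

\subsection{Direct approximation theorems}\label{direct.subsection}

We begin with the integrated square error; the proof is in Section \ref{square.pf}.

\begin{theorem}\label{square.thm}
Let $f\in\B$, and let $\mu$ be a Borel probability measure on $\Omega$. There is a sequence $\bt_1,\bt_2,\ldots$ in $\cZ$ such that, for every $M\ge1$, the parameter $\bT=(\bt_1,\ldots,\bt_M)$ satisfies $\|\bT\|_{P,\infty}\le\|f\|_\B$ and
$$\int_\Omega|f_M(\bx,\bT)-f(\bx)|^2\,\mu(d\bx)\le\frac{\|f\|_\B^2-\|f\|_{L^2(\mu)}^2}{M}.$$
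\end{theorem}

This contains \cite[Theorem 4.1]{ChungSun}, where the bound is $(1+\epsilon)\|f\|_\B^2/M$ for a given $\epsilon>0$ and the neurons may change with $M$. The sharper numerator is familiar from \cite{Barron1993}.

For $\epsilon>0$, let $N_\epsilon^{\rm ext}$ be the least number of $\|\cdot\|$-balls of radius $\epsilon$, with centers in $\Omega$, that cover $\Omega$. The next theorem is \cite[Theorem 4.3]{ChungSun}, stated there for $\epsilon<1/2$. We prove it in Section \ref{uniform.pf}.

\begin{theorem}\label{uniform.thm}
Let $\|\sigma\|_{\rm Lip}$ and $D_1$ be as in \eqref{lipschitz.eq}. Suppose that $\epsilon>0$ and the integer $M\ge1$ satisfy
\begin{equation}\label{size.eq}
2N_\epsilon^{\rm ext}e^{-M\epsilon^2/2}<1.
\end{equation}
Then for each $f\in\B$ there is $\bT\in\cZ^M$ with $\|\bT\|_{P,\infty}\le\|f\|_\B$ and
$$\sup_{\bx\in\Omega}|f_M(\bx,\bT)-f(\bx)|\le(2D_1\|\sigma\|_{\rm Lip}+1)\,\epsilon\,\|f\|_\B.$$
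\end{theorem}

\subsection{Inverse approximation theorem}\label{inverse.subsection}

The single-neuron test behind Theorems \ref{square.thm} and \ref{uniform.thm} also gives a converse, proved in Section \ref{inverse.pf}. None of the preceding theorems depends on it.

\begin{theorem}\label{inverse.thm}
Let $Q>0$, and let $f$ be the pointwise limit on $\Omega$ of functions $f_n\in\B$ with $\|f_n\|_\B\le Q$. Then there is a Borel probability measure $\hat\rho$ on $\K$ such that
\begin{equation}\label{attained.eq}
f(\bx)=Q\int_\K\phi_\bt(\bx)\,\hat\rho(d\bt),\quad\bx\in\Omega.
\end{equation}
In particular, $f\in\B$ and $\|f\|_\B\le Q$.
\end{theorem}

By \eqref{network.eq}, this applies to outputs of shallow GCNNs with $\|\bT\|_{P,p}\le Q$, which gives \cite[Theorem 4.4]{ChungSun}. For the constant sequence $f_n=f\ne0$ and $Q=\|f\|_\B$, it recovers the optimal measure of \cite[Lemma 7.2]{ChungSun}.

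\section{Proofs}\label{proofs.section}

There are two lemmas, independent of each other. Lemma \ref{series.lem} gives the structure theorem, and Lemma \ref{neuron.lem} gives the approximation theorems.

\subsection{Proof of Theorem \ref{structure.thm}}\label{structure.pf}

We add the representing measures first and normalize only once, at the end.

\begin{lemma}\label{series.lem}
Let $f_1,f_2,\ldots$ be a finite or infinite sequence in $\B_1$ with $\sum_n\|f_n\|_{\B_1}<\infty$. Then $f=\sum_nf_n$ converges pointwise, belongs to $\B_\infty$, and satisfies \eqref{key.eq}.
\end{lemma}

\begin{proof}
Given $\eta>0$, choose $\rho_n\in\cP_{f_n}$ with $\int w\,d\rho_n\le\|f_n\|_{\B_1}+2^{-n}\eta$. The positive measure $\nu=\sum_n\rho_n$ may have infinite mass, but
$$A:=\int w\,d\nu\le\sum_n\|f_n\|_{\B_1}+\eta.$$
By \eqref{bound.eq}, the function $\bt\mapsto\phi_\bt(\bx)$ is $\nu$-integrable for each $\bx\in\Omega$. Hence $\sum_nf_n(\bx)$ converges absolutely to $\int\phi_\bt(\bx)\,\nu(d\bt)$.

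If $A=0$, then $f=0$, and the Dirac measure at the origin represents $f$ with weight zero. If $A>0$, let $\rho$ be the image of the probability measure $A^{-1}w\,d\nu$ under the map $\bt\mapsto A\cdot\hat\bt$. It is supported in the compact set $A\cdot\K$, on which $w=A$. By \eqref{scale.eq} and \eqref{polar.eq},
$$\int\phi_\bt(\bx)\,\rho(d\bt)=\int A\phi_{\hat\bt}(\bx)\,\frac{w(\bt)}{A}\,\nu(d\bt)=\int\phi_\bt(\bx)\,\nu(d\bt)=f(\bx).$$
In both cases $f\in\B_\infty$ and $\|f\|_{\B_\infty}\le A$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure.thm}]
By \eqref{bound.eq} and H\"older's inequality, we have $\B_\infty\subset\B_r\subset\B_1$ and
\begin{equation}\label{chain.eq}
|f(\bx)|\le\|f\|_{\B_1}\le\|f\|_{\B_r}\le\|f\|_{\B_\infty},\quad\bx\in\Omega.
\end{equation}
Lemma \ref{series.lem} with one term gives $\B_1\subset\B_\infty$ and $\|f\|_{\B_\infty}\le\|f\|_{\B_1}$. So the spaces coincide, and so do the quantities \eqref{norm.def}.

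With two terms, the lemma gives closure under addition and the triangle inequality. Taking images of representing measures under $\bt\mapsto t\cdot\bt$ gives $tf\in\B$ and $\|tf\|_\B\le|t|\|f\|_\B$. For $t\ne0$, the same bound with $1/t$ forces equality. By \eqref{chain.eq}, $\|f\|_\B=0$ only for $f=0$. Thus $\B$ is a normed space, and its point evaluations are bounded.

Finally, let $\sum_n\|f_n\|_\B<\infty$. By the lemma, the pointwise sum $f$ lies in $\B$, and its tails satisfy
$$\Big\|f-\sum_{n\le k}f_n\Big\|_\B\le\sum_{n>k}\|f_n\|_\B\longrightarrow0\quad\text{as }k\to\infty.$$
So every absolutely convergent series converges in $\B$. This is completeness, since a Cauchy sequence has a subsequence whose successive differences have summable norms.
\end{proof}

\subsection{Proof of Theorem \ref{square.thm}}\label{square.pf}

By a \emph{test} we mean a functional $\Lambda(g)=\int_\Omega gu\,d\mu$ on $C(\Omega)$, where $\mu$ is a finite Borel measure and $u$ is a bounded Borel function. Finite linear combinations of point evaluations are tests. By a \emph{unit neuron} we mean a function $g=\phi_\bt$ with $\bt\in\K$. It satisfies $|g|\le1$ on $\Omega$ by \eqref{bound.eq}.

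\begin{lemma}\label{neuron.lem}
For every $f\in\B_1$ and every test $\Lambda$, there is a unit neuron $g$ such that $\|f\|_{\B_1}\Lambda(g)\le\Lambda(f)$.
\end{lemma}

\begin{proof}
The function $\bt\mapsto\Lambda(\phi_\bt)$ is continuous on the compact set $\K$, so some unit neuron $g$ minimizes $\Lambda$ among all unit neurons. For $\rho\in\cP_f$, Fubini's theorem applies by \eqref{bound.eq}, and \eqref{polar.eq} gives
$$\Lambda(f)=\int w(\bt)\,\Lambda(\phi_{\hat\bt})\,\rho(d\bt)\ge\Lambda(g)\int w\,d\rho.$$
Let $\int w\,d\rho$ tend to $\|f\|_{\B_1}$.
\end{proof}

Theorems \ref{square.thm} and \ref{uniform.thm} hold for $f=0$ with all parameters zero. For $f\neq0$, we may assume that $\|f\|_\B=1$, by \eqref{scale.eq}. In both proofs we choose unit neurons $g_m=\phi_{\bt_m}$ one after another, so that $\|\bT\|_{P,\infty}=1$. We write
$$R_0=0,\qquad R_m=\sum_{j=1}^m(g_j-f),\qquad u_m=R_{m-1}-f.$$
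The continuous function $u_m$ is known before $g_m$ is chosen, and
\begin{equation}\label{step.eq}
R_{m-1}=u_m+f,\qquad R_m=u_m+g_m,\qquad f_M(\cdot,\bT)-f=R_M/M.
\end{equation}

\begin{proof}[Proof of Theorem \ref{square.thm}]
Let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ be the inner product and norm of $L^2(\mu)$. By Lemma \ref{neuron.lem}, choose $g_m$ with $\langle u_m,g_m\rangle_\mu\le\langle u_m,f\rangle_\mu$. Then \eqref{step.eq} gives
$$\|R_m\|_\mu^2-\|R_{m-1}\|_\mu^2=2\langle u_m,g_m-f\rangle_\mu+\|g_m\|_\mu^2-\|f\|_\mu^2\le1-\|f\|_\mu^2.$$
Sum over $1\le m\le M$ and divide by $M^2$.
\end{proof}

\subsection{Proof of Theorem \ref{uniform.thm}}\label{uniform.pf}

We use the scalar inequalities that underlie Hoeffding's lemma \cite{Hoeffding1963}:
\begin{equation}\label{scalar.eq}
e^{ty}\le\cosh t+y\sinh t\le e^{ty+t^2/2},\quad|y|\le1,\ t\in\R.
\end{equation}
The first is the convexity of $y\mapsto e^{ty}$ on $[-1,1]$. The second holds because $h(t)=\ln(\cosh t+y\sinh t)$ satisfies $h(0)=0$, $h'(0)=y$ and $h''=1-(h')^2\le1$.

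Keep the normalization $\|f\|_\B=1$ and the notation \eqref{step.eq}. Let $\bx_1,\ldots,\bx_I\in\Omega$, with $I=N_\epsilon^{\rm ext}$, be the centers of balls of radius $\epsilon$ that cover $\Omega$. With sums running over $1\le i\le I$ and $t\in\{-\epsilon,\epsilon\}$, put
$$\Phi_m=\sum_{i,t}e^{tR_m(\bx_i)}\quad\text{and}\quad\Lambda_m(g)=\sum_{i,t}e^{tu_m(\bx_i)}g(\bx_i)\sinh t.$$
By Lemma \ref{neuron.lem}, choose $g_m$ with $\Lambda_m(g_m)\le\Lambda_m(f)$. Since $|g_m|\le1$ and $|f|\le1$, we obtain from \eqref{step.eq} and \eqref{scalar.eq} that
\begin{align*}
\Phi_m&\le\sum_{i,t}e^{tu_m(\bx_i)}\big(\cosh t+g_m(\bx_i)\sinh t\big)\\
&\le\sum_{i,t}e^{tu_m(\bx_i)}\big(\cosh t+f(\bx_i)\sinh t\big)\le e^{\epsilon^2/2}\,\Phi_{m-1}.
\end{align*}
As $\Phi_0=2I$, the hypothesis \eqref{size.eq} yields
$$e^{\epsilon|R_M(\bx_i)|}\le\Phi_M\le2Ie^{M\epsilon^2/2}<e^{M\epsilon^2}.$$
Hence $|R_M(\bx_i)|/M<\epsilon$ for all $1\le i\le I$.

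Put $L=D_1\|\sigma\|_{\rm Lip}$. By \eqref{lipschitz.eq}, each $\phi_\bt$ is $Lw(\bt)$-Lipschitz on $\Omega$. So each $g_m$ is $L$-Lipschitz. The same holds for $f$, by integrating against $\rho\in\cP_f$ and taking the infimum over $\rho$. Thus $R_M/M$ is $2L$-Lipschitz. Every point of $\Omega$ is within distance $\epsilon$ of some $\bx_i$, and therefore $|R_M|/M\le(2L+1)\epsilon$ on $\Omega$. \qed

\subsection{Proof of Theorem \ref{inverse.thm}}\label{inverse.pf}

Here a measure has to be produced from a limit, and we use the classical argument for moment problems. For a related dual description of variation norms, see \cite{Kurkova1998}. Two textbook results are needed \cite[Theorems 5.6 and 7.2]{Folland1999}. By the Hahn--Banach theorem, a linear functional on a subspace that is dominated by a sublinear functional extends to the whole space with the same domination. By the Riesz representation theorem, a positive linear functional on $C(\K)$ is integration against a finite Borel measure.

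Let $\Lambda$ range over the finite linear combinations of point evaluations on $\Omega$. The functions $v_\Lambda(\bt)=\Lambda(\phi_\bt)$ form a subspace of $C(\K)$. Each is odd in $\ba$, so $\max_\K v_\Lambda\ge0$. Lemma \ref{neuron.lem}, applied to $-\Lambda$, gives $\Lambda(f_n)\le Q\max_\K v_\Lambda$. In the limit,
$$\Lambda(f)\le Q\max_\K v_\Lambda.$$
Using this for $\pm\Lambda$, we see that $v_\Lambda=0$ implies $\Lambda(f)=0$. So $J(v_\Lambda)=\Lambda(f)/Q$ is a well-defined linear functional, dominated by the sublinear functional $v\mapsto\max_\K v$.

Extend $J$ to $C(\K)$ with the same domination. Then $\min_\K v\le J(v)\le\max_\K v$ for all $v$, so $J$ is positive and $J(1)=1$. Hence $J$ is integration against a probability measure $\hat\rho$ on $\K$. Taking $\Lambda$ to be evaluation at $\bx$ gives \eqref{attained.eq}. Since $\hat\rho\in\cP_{f/Q}$ and $w=1$ on $\K$, we conclude that $f\in\B$ and $\|f\|_\B\le Q$. \qed

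\section{Conclusion and discussions}\label{conclusion.section}

The structure theorem and the direct approximation theorems do not require the infimum in the Barron norm to be attained. The completeness proof in \cite{ChungSun} also sums a series of measures, but it first makes each of them optimal and normalized. Summing first removes that step, and the same computation then gives the triangle inequality and the equality of the norms. For approximation, the neuron in Lemma \ref{neuron.lem} is chosen independently of the representing measure. This is why the exact bound $\|\bT\|_{P,\infty}\le\|f\|_\B$ needs only a minimum over the finite-dimensional set $\K$. That minimization is not convex, so we make no claim about computational cost.

The graph enters only through the bilinearity of $(\bb,\bx)\mapsto\bb*\bx$ and the bounds \eqref{standing.eq} and \eqref{lipschitz.eq}. The proofs therefore apply unchanged when $\bb*\bx$ is replaced by $\mathbf{H}\bx$, with $\mathbf{H}$ in a normed space of matrices that obeys the same bounds. This includes the spatial convolutions considered in \cite[Section 8]{ChungSun}.

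Our claim of simplification concerns Theorems \ref{structure.thm}, \ref{square.thm} and \ref{uniform.thm}. The proof of the complementary Theorem \ref{inverse.thm} uses tools of about the same depth as Prokhorov's theorem. We have not revisited the results of \cite{ChungSun} on reproducing kernel Hilbert spaces, density and Rademacher complexity.

\begin{thebibliography}{99}

\bibitem{Bach2017} F. Bach, Breaking the curse of dimensionality with convex neural networks, \emph{J. Mach. Learn. Res.} 18 (2017), no. 19, 1--53.

\bibitem{Barron1993} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BCDD2008} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, Approximation and learning by greedy algorithms, \emph{Ann. Statist.} 36 (2008), 64--94.

\bibitem{Bartolucci2023} F. Bartolucci, E. De Vito, L. Rosasco and S. Vigogna, Understanding neural networks with reproducing kernel Banach spaces, \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 194--236.

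\bibitem{Bruna2014} J. Bruna, W. Zaremba, A. Szlam and Y. LeCun, Spectral networks and locally connected networks on graphs, \emph{International Conference on Learning Representations}, 2014.

\bibitem{ChungSun} S.-Y. Chung and Q. Sun, Barron space for graph convolution neural networks, arXiv:2311.02838, 2023. Journal version: Barron space for graph convolutional neural networks, \emph{J. Fourier Anal. Appl.} 32 (2026), article 52.

\bibitem{Defferrard2016} M. Defferrard, X. Bresson and P. Vandergheynst, Convolutional neural networks on graphs with fast localized spectral filtering, \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{Donahue1997} M. J. Donahue, L. Gurvits, C. Darken and E. Sontag, Rates of convex approximation in non-Hilbert spaces, \emph{Constr. Approx.} 13 (1997), 187--220.

\bibitem{EMaWu2022} W. E, C. Ma and L. Wu, The Barron space and the flow-induced function spaces for neural network models, \emph{Constr. Approx.} 55 (2022), 369--406.

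\bibitem{EW2022} W. E and S. Wojtowytsch, Representation formulas and pointwise properties for Barron functions, \emph{Calc. Var. Partial Differential Equations} 61 (2022); arXiv:2006.05982.

\bibitem{Folland1999} G. B. Folland, \emph{Real Analysis: Modern Techniques and Their Applications}, 2nd ed., Wiley, 1999.

\bibitem{Hoeffding1963} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Jones1992} L. K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, \emph{Ann. Statist.} 20 (1992), 608--613.

\bibitem{Kurkova1998} V. K\r{u}rkov\'a, P. Savick\'y and K. Hlav\'a\v{c}kov\'a, Representations and rates of approximation of real-valued Boolean functions by neural networks, \emph{Neural Networks} 11 (1998), 651--659.

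\bibitem{LuZhang2026} S. Lu and L. Zhang, On generalized Barron spaces for shallow neural networks, arXiv:2608.06843, 2026.

\bibitem{Pisier1981} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Exp. V, \'Ecole Polytechnique.

\bibitem{Shuman2013} D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega and P. Vandergheynst, The emerging field of signal processing on graphs, \emph{IEEE Signal Process. Mag.} 30 (2013), no. 3, 83--98.

\bibitem{SiegelXu2023} J. W. Siegel and J. Xu, Characterization of the variation spaces corresponding to shallow neural networks, \emph{Constr. Approx.} 57 (2023), 1109--1132.

\bibitem{Spek2022} L. Spek, T. J. Heeringa, F. Schwenninger and C. Brune, Duality for neural networks through reproducing kernel Banach spaces, arXiv:2211.05020, 2022.

\bibitem{Spencer1977} J. Spencer, Balancing games, \emph{J. Combin. Theory Ser. B} 23 (1977), 68--74.

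\bibitem{Young1995} N. E. Young, Randomized rounding without solving the linear program, \emph{Proceedings of the Sixth Annual ACM-SIAM Symposium on Discrete Algorithms}, 1995, 170--178.

\end{thebibliography}

\end{document}
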